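\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\Z}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\dx}{{d_{\mathcal X}}}
\newcommand{\da}{{d_{\mathcal A}}}
\newcommand{\one}{\mathbf 1}

\title{Minimax Rates for Robust Actor--Critic Learning\\ in Sample Size, Radius, and Horizon}
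\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy protected against misspecified dynamics must still be learned from
finitely many nominal transitions. We determine how well this can be done on
continuous state and action cubes of total dimension $d$, when the transition
density is bounded above and below and is $\beta$-smooth in the state--action
pair. For total variation, Kullback--Leibler (KL), and Pearson uncertainty,
we find the minimax loss of robust return up to constants, simultaneously
for every sample size $N$, radius, and discount factor. For Wasserstein
uncertainty, the bounds match for radii up to half the diameter of the state
cube, once $N$ exceeds a power of the horizon. The last iterate of an
actor--critic method attains these rates. At a fixed radius the rate is
$(\log N/N)^{\beta/(2\beta+d)}$, with one exception: KL uncertainty is
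polynomially harder exactly when the state dimension $\dx$ satisfies
$\beta(\dx-2)>d$. The previous guarantee, obtained under stronger
assumptions, had exponent $2/[(d+2)(d+3)]$ and required exponentially many
transitions in the KL case.
\end{abstract}

\section{Introduction}\label{sec:intro}
A robust Markov decision process (MDP) scores a policy by its worst return
over a neighborhood of the nominal dynamics \citep{Iyengar,Nilim}. In
reinforcement learning the center of this neighborhood is known only through
data. How much return is lost for that reason depends on the sample size,
the horizon, and the shape and size of the neighborhood.

\citet{Huang} recently studied this question on continuous state and action
cubes for Wasserstein, total variation (TV), Kullback--Leibler (KL), and
Pearson $\chi^2$ balls. Their Theorem~4.5 and Corollary~4.6 bound the
last-iterate loss of a diffusion-based actor--critic method by
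$\widetilde{\mathcal O}((1-\gamma)^{-3}n^{-2/[(d+2)(d+3)]})$. Here $\gamma$
is the discount factor and $n$ is the number of on-policy observations per
round. The method also needs an offline sample, which is polynomial in $n$
for three of the families and of size $\exp(n^{1/(d+2)})$ for KL. They prove
no lower bound.

In this work, we determine the optimal rate in their model, under weaker
assumptions and with offline data alone. We keep the exponential policy
update and change the critic. A divergence adversary reweights the states
of lowest value, so our critic estimates the probabilities of the sublevel
sets of the current value function, each to a relative accuracy suited to
its volume.

\subsection{Contributions}
\begin{itemize}
\item We prove matching upper and lower bounds on the loss of robust return
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). For the three divergences
they match in sample size, radius, and discount factor, with no logarithmic
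gap and no minimum sample size. On-policy rollouts can improve the worst
case by at most a logarithmic factor.
\item We show that KL uncertainty always admits a polynomial rate, and that
its exponent falls below that of the other three families at an explicit
threshold (Corollary~\ref{cor:rate}).
\item We show that the divergence-robust Bellman operators contract
oscillations by a factor independent of the radius and the discount factor
(Lemma~\ref{lem:span}). The loss is therefore linear in the horizon.
\end{itemize}

\subsection{Related work}
\paragraph{Robust learning.}
The closest work is \citet{Huang}, whose model and objective we adopt.
Tabular rates are studied by \citet{Shi} for TV and $\chi^2$ balls, and by
\citet{WangKL} for KL balls, where the bounds involve the smallest positive
transition probability. On continuous spaces, \citet{Ramesh} use
Gaussian-process dynamics and a simulator. \citet{WangSC} obtain minimax
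rates when the system equation is known and only a common noise law is
estimated. That rare outcomes can slow the estimation of a
divergence-robust mean is known from \citet{Duchi}. Here a Lipschitz value
function limits how bad a rare set of states can be, and this tradeoff
determines the KL exponent.

\paragraph{Value estimation.}
Under the density conditions of \citet{Huang} and a concentrability
condition, \citet{Cheng} estimate the optimal robust action value with
squared $L^2$ error
$\widetilde{\mathcal O}(N^{-2\alpha/(\dx+d+2\alpha)})$ for KL, TV, and
$W_2$ balls, where $\alpha$ is the joint smoothness of the density. Their KL
result assumes that the dual parameter stays away from zero, and their lower
bound concerns a larger class and has a different exponent. We place no
condition on dual parameters; small ones are what produce the KL threshold.
\citet{Haussmann} give minimax rates for nonrobust fitted $Q$-iteration with
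continuous actions. Our critic combines local polynomial regression
\citep{Stone} with minimum-distance estimation \citep{Yatracos}.

\paragraph{Error propagation.}
Span contraction under a minorization condition is classical for ordinary
MDPs \citep[Section~6.6]{Puterman}. \citet{Xu} prove robust seminorm
contractions for finite models with restricted radii. Our argument compares
only the laws that are worst for one common value function, and needs no
such restriction. For Wasserstein balls we use instead the recentering idea
of \citet{Sidford} and \citet{Wainwright}.

\subsection{Paper organization}
Section~\ref{sec:prelim} sets up the problem and defines the rates.
Section~\ref{sec:method} describes the algorithm, Section~\ref{sec:theory}
states the results, and Section~\ref{sec:conclusion} lists what remains
open. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
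\subsection{Notation}
Let $\X=[0,1]^\dx$, $\A=[0,1]^\da$, $\Z=\X\times\A$, and $d=\dx+\da$, with
$\dx,\da\ge1$. We write $Pf=\int f\,dP$, $\osc(f)=\sup f-\inf f$, and $|E|$
for Lebesgue measure. Lipschitz constants refer to the maximum norm. The
constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only
on the dimensions and on the constants in Assumptions~\ref{ass:reg}
and~\ref{ass:cov}. Except in Corollary~\ref{cor:rate}, they do not depend on
the radius or the discount factor.

\paragraph{H\"older classes.}
For $\beta>0$ and $\ell=\lceil\beta\rceil-1$, a function on a cube lies in
$\mathcal H^\beta(\Sigma)$ if its derivatives of order at most $\ell$ are
bounded by $\Sigma$ and those of order $\ell$ are $(\beta-\ell)$-H\"older
with constant $\Sigma$. Membership in $\mathcal H^0(\Sigma)$ is no
restriction.

\subsection{Robust MDP}
\paragraph{Observations.}
The reward $r:\Z\to[0,\bar r]$ and the discount factor $\gamma\in(0,1)$ are
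known. The nominal next-state law $P_z(dy)=p(y\mid z)\,dy$ is not. We
observe $N$ independent pairs $(Z_i,Y_i)$ with $Z_i\sim\mu_{\rm off}$ and
$Y_i\mid Z_i\sim P_{Z_i}$.

\paragraph{Four uncertainty sets.}
Let $D$ be the Wasserstein distance $W_1$ with Euclidean cost,
$\TV(q,P)=\sup_E|q(E)-P(E)|$, $\KL(q\Vert P)$, or
$\chi^2(q\Vert P)=P(dq/dP-1)^2$. Fix a radius $\rho>0$, with $\rho<1$ for
TV, and put
\[
\sigma_P(v)=\inf\{qv:\ D(q,P)\le\rho\},\qquad \sigma_z=\sigma_{P_z},
\]
where $q$ ranges over probability laws on $\X$. The functional $\sigma_P$ is
monotone and positively homogeneous, and it commutes with adding constants.
Set
\[
\kappa=1-\rho\ \ (\TV),\qquad \kappa=e^{-\rho}\ \ (\KL),\qquad
\kappa=(1+\rho)^{-1}\ \ (\chi^2).
\]
We use the standard duals, proved in this setting in
\citet[Lemma~2.1]{Huang}. For continuous $v$ with $\min v=0$,
\begin{equation}\label{eq:dual}
\sigma_P(v)=
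\begin{cases}
\sup_{\eta\ge0}\{Pv^\eta-\eta\rho\},&D=W_1,\\
\sup_{t\ge0}\{P\min(v,t)-\rho t\}=\int_0^\infty(\kappa-P(v\le u))_+\,du,&D=\TV,\\
\sup_{\eta>0}\{-\eta\log Pe^{-v/\eta}-\eta\rho\},&D=\KL,\\
\sup_{t\ge0}\{t-(P(t-v)_+^2/\kappa)^{1/2}\},&D=\chi^2,
\end{cases}
\end{equation}
where $v^\eta(x)=\min_y\{v(y)+\eta\|x-y\|_2\}$.

\paragraph{Robust value functions and objective.}
For a stationary Borel policy $\pi$ and an initial law $\nu$, let $J_D(\pi)$
be the infimum of $\E\sum_{t\ge0}\gamma^tr(X_t,A_t)$ over transition kernels
$(q_z)$ with $D(q_z,P_z)\le\rho$ for all $z$. The loss of robust return is
\[
\Reg(\pi)=\sup_{\pi'}J_D(\pi')-J_D(\pi).
\]
Let $\mathcal T^\pi v(x)=\int[r(x,a)+\gamma\sigma_{x,a}(v)]\,\pi(da\mid x)$,
and let $\mathcal T$ take the maximum over $a$ instead. Their fixed points
are $V^\pi$ and $V^\star$ (Lemma~\ref{lem:dp}), and
$Q^\star(z)=r(z)+\gamma\sigma_z(V^\star)$.

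\subsection{Rate functions}
Let $\beta\ge1$ and $\alpha\ge0$ be the smoothness of $p(y\mid z)$ in $z$
and in $y$. With the convention $\phi(0)=1$, define
\begin{gather*}
s=\frac{\beta}{2\beta+d}<\frac12,\qquad
\phi(T)=\Bigl(\frac{\log(1+T)}T\Bigr)^{s},\\
\varepsilon_N=\phi(N)^{\alpha/(\alpha+s\dx)},\qquad
\omega_N(m)=\min\{\varepsilon_N,\phi(Nm)\}.
\end{gather*}
The quantity $\omega_N(m)$ is the relative accuracy with which we can
estimate the conditional probability of a set of volume $m$. The four rates
are
\begin{equation}\label{eq:rates}
\begin{gathered}
\cE_{W_1}(N)=\phi(N),\qquad
\cE_{\TV}(N)=\kappa^{1+1/\dx}\omega_N(\kappa),\qquad
\cE_{\chi^2}(N)=\kappa^{1/\dx}\omega_N(\kappa),\\
\cE_{\KL}(N)=\kappa^{1/\dx}\omega_N(\kappa)
+\rho\sup_{0<m\le\kappa}\frac{m^{1/\dx}\omega_N(m)}{\log(e/m)}.
\end{gathered}
\end{equation}
The function $\phi$ decreases and $T^s\phi(T)$ increases. Hence $\omega_N$
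is nonincreasing and $\sqrt m\,\omega_N(m)$ is nondecreasing. For $N\ge1$
we also have $\omega_N(1)=\phi(N)\gtrsim N^{-s}$. Treating $tN\ge1$ and
$tN<1$ separately gives
\begin{equation}\label{eq:batch}
\cE_D(\lfloor tN\rfloor)\lesssim t^{-s}\cE_D(N),\qquad 0<t\le1 .
\end{equation}

\section{Methodology}\label{sec:method}
The method alternates a robust critic step on a new batch of offline data
with an exponential policy update. It uses the constants of
Assumptions~\ref{ass:reg} and~\ref{ass:cov}. Put
\[
\theta=\frac{p_-}{p_+},\qquad c_0=\frac{\theta^2}2,\qquad
L=L_r+\frac{d\Sigma\bar r}{\theta p_-},\qquad
\Gamma=\begin{cases}\gamma,&D=W_1,\\ 1-c_0,&\text{otherwise.}\end{cases}
\]
For a tolerance $\delta>0$, fix a finite $(\delta/L)$-net $\Z_\delta$ of
$\Z$ and let
\[
\mathsf Lg(z)=\min_{z'\in\Z_\delta}\{g(z')+L\|z-z'\|_\infty\}.
\]
This map is monotone, commutes with constants, and returns $L$-Lipschitz
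functions. If $g$ is $L$-Lipschitz, then $g\le\mathsf Lg\le g+2\delta$.

\begin{algorithm}[H]
\caption{Robust actor--critic with a multiscale critic}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $N$ offline pairs, tolerance $\delta$, number of rounds $K$.
\STATE Form disjoint batches of sizes
$N_k=\lfloor(1-\Gamma)\Gamma^{K-k}N\rfloor$, $1\le k\le K$. Let $v_0=0$ and
let $\pi_0$ be uniform.
\FOR{$k=1,\dots,K$}
\STATE From batch $k$, compute $\widehat\sigma_z(v_{k-1})$ for
$z\in\Z_\delta$ and round it down to a multiple of $\delta$. Set
$\widehat Q_k=\mathsf L[r+\gamma\widehat\sigma(v_{k-1})]$.
\STATE Obtain $\pi_k$ from \eqref{eq:actor}.
\STATE Set
$v_k(x)=\inf_y\{\int\widehat Q_k(y,a)\pi_k(da\mid y)+L\|x-y\|_\infty\}$.
\ENDFOR
\ENSURE The policy $\pi_K$.
\end{algorithmic}
\end{algorithm}

\subsection{Robust critic estimation}\label{sec:critic}
Fix an $L$-Lipschitz function $v$. Here $N$ denotes the size of the batch.

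\paragraph{Regression at volume $m$.}
Suppose $|f|\le1$ and $|\{f\ne0\}|\le m\le1$. Divide $\Z$ into cubes of side
$h=1/\lceil\phi(Nm)^{-1/\beta}\rceil$, and each cube into $M_0^d$ equal
subcubes, where $M_0=4d\lceil\beta\rceil^2$. Keep the first
$n_0=\lfloor c_{\rm off}N(h/M_0)^d/2\rfloor$ observations in each subcube.
On each cube, fit a polynomial of degree less than $\beta$ to the retained
pairs $(Z_i,f(Y_i))$ by least squares. Let $\widehat P_zf$ be the fit,
clipped to $[-p_+m,p_+m]$. If $n_0=0$ or some subcube has too few
observations, set $\widehat P_zf=0$. A general bounded $f$ is first rescaled
affinely to $[0,1]$ and treated with $m=1$.

\paragraph{Wasserstein uncertainty.}
With $\mathcal I_N=\{jL/(N+1):0\le j\le N+1\}$, set
\[
\widehat\sigma_z(v)=\max_{\eta\in\mathcal I_N}\{\widehat P_zv^\eta-\eta\rho\}.
\]

\paragraph{Divergence uncertainty.}
Let $A_u=\{v\le u\}$ and $\Lambda(u)=|A_u|$. We first construct an estimate
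$\widehat F_z(u)$ of $P_z(A_u)$. For each $m=2^{-j}\in[1/N,1]$, group the
sets $A_u$ with $\Lambda(u)\in(m/2,m]$ by the value of
$\lceil N\Lambda(u)\rceil$. Regress the indicator of one set in each group
at volume $m$, and use the result for the whole group. For all remaining $u$
we have $N\Lambda(u)<1$, and we use the estimate zero.

When $\alpha>0$, we also divide $\X$ into cubes of side
$b=1/\lceil\varepsilon_N^{-1/\alpha}\rceil$. Take a fixed orthogonal basis
of the polynomials of degree less than $\alpha$ on the unit cube, bounded by
one, and let $(f_j)$ be its rescaled copies on these cubes. Regression at
volume $b^\dx$ gives
$\widehat p_z=\sum_j(\widehat P_zf_j)f_j/\|f_j\|_{L^2}^2$. Whenever
$\varepsilon_N<\phi(N\Lambda(u))$, we replace $\widehat F_z(u)$ by
$\int_{A_u}\widehat p_z$.

Finally, let $\mathcal P_\pm$ be the set of probability laws with density in
$[p_-,p_+]$. Choose $\widetilde P_z\in\mathcal P_\pm$ that minimizes
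\begin{equation}\label{eq:mindist}
P\longmapsto\sup_{u:\,\Lambda(u)>0}
\frac{|P(A_u)-\widehat F_z(u)|}{\Lambda(u)\,\omega_N(\Lambda(u))}
\end{equation}
to within one, and set $\widehat\sigma_z(v)=\sigma_{\widetilde P_z}(v)$.
The criterion is Lipschitz in the finitely many fitted numbers, uniformly in
$P$, so the choice can be made piecewise constant in them. Because of the
rounding, each $v_k$ takes countably many values. The algorithm is therefore
measurable.

\subsection{Policy improvement}
We use the relative exponential update with uniform exploration,
\begin{equation}\label{eq:actor}
\pi_k(da\mid x)=(1-\lambda)
\frac{e^{\widehat Q_k(x,a)/\lambda}\pi_{k-1}(da\mid x)}
{\int e^{\widehat Q_k(x,a')/\lambda}\pi_{k-1}(da'\mid x)}+\lambda\,da,
\end{equation}
where $\lambda\in(0,1)$ satisfies
$2L\lambda+(\da+1)\lambda\log(1/\lambda)\le\delta$. This step consumes no
transitions. The analysis uses only the resulting property
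\begin{equation}\label{eq:greedy}
\int\widehat Q_k(x,a)\pi_k(da\mid x)\ge\max_a\widehat Q_k(x,a)-\delta
\qquad\text{for all }x,
\end{equation}
so any actor satisfying \eqref{eq:greedy} may be substituted.

\subsection{Recentering for Wasserstein uncertainty}\label{sec:recenter}
For $D=W_1$ and $H=(1-\gamma)^{-1}\ge2$, a second pass improves the
dependence on $H$. Take $\delta=\phi(N)/H$ and split the data into three
parts of size $\lfloor N/3\rfloor$. Run Algorithm~\ref{alg} on the first,
with $\gamma^K\le\delta$, and put $\bar v=v_K$. From the second, compute
$G_z(\eta)=\widehat P_z\bar v^\eta$ for $\eta\in\mathcal I_N$. Divide the
third into $K'=\lceil3H\log H\rceil$ batches of size
$N'=\lfloor N/(3K')\rfloor$. On these, run the loop of Algorithm~\ref{alg}
from $v_0=\bar v$ with the critic
\begin{equation}\label{eq:recenter}
\widehat\sigma_z(v)=\max_{\eta\in\mathcal I_N}
\{G_z(\eta)+\widehat P_z(v^\eta-\bar v^\eta)-\eta\rho\}.
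\end{equation}

\section{Theoretical guarantees}\label{sec:theory}
We state the assumptions, then a critic bound and a contraction property.
Together they give the return guarantee, which is followed by the matching
lower bound.

\begin{assumption}[Transition regularity]\label{ass:reg}
The reward takes values in $[0,\bar r]$ and is $L_r$-Lipschitz, with
$\bar r,L_r>0$. The density is Borel, and $0<p_-\le p(y\mid z)\le p_+$. For
some $\beta\ge1$ and $\alpha\ge0$, we have
$p(y\mid\cdot)\in\mathcal H^\beta(\Sigma)$ for every $y$ and
$p(\cdot\mid z)\in\mathcal H^\alpha(\Sigma)$ for every $z$.
\end{assumption}

\begin{assumption}[Offline design coverage]\label{ass:cov}
For some $c_{\rm off}\in(0,1]$, $\mu_{\rm off}(E)\ge c_{\rm off}|E|$ for all
Borel $E\subseteq\Z$.
\end{assumption}

\begin{remark}
The hypotheses of \citet[Theorem~4.5]{Huang} imply both assumptions, with
their $\alpha$, with $\beta=\lfloor6\alpha+3\rfloor+1$, and with a suitable
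$\Sigma$. We do not use their boundary condition, their on-policy data, or
their conditions on the sampler. The case $\alpha=0$ requires no smoothness
in the next state.
\end{remark}

\begin{lemma}[Robust critic error]\label{lem:critic}
Under Assumptions~\ref{ass:reg} and~\ref{ass:cov}, for every $D$, every
batch size $N\ge0$, and every fixed $L$-Lipschitz $v$,
\[
\E\max_{z\in\Z_\delta}|\widehat\sigma_z(v)-\sigma_z(v)|\lesssim\cE_D(N).
\]
\end{lemma}

\begin{lemma}[Contraction at every radius]\label{lem:span}
Under Assumption~\ref{ass:reg}, for $D\in\{\TV,\KL,\chi^2\}$ and continuous
$v,v'$,
\[
\osc\bigl(z\mapsto\sigma_z(v)-\sigma_z(v')\bigr)\le(1-c_0)\osc(v-v').
\]
\end{lemma}

\begin{theorem}[Last-iterate robust return]\label{thm:upper}
Suppose Assumptions~\ref{ass:reg} and~\ref{ass:cov} hold. Run
Algorithm~\ref{alg} with $\max\{\delta,\Gamma^K\}\le\gamma\,\cE_D(N)$. The
following bounds hold for all $N\ge1$, $\gamma$, $\rho$, and $\nu$.

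\smallskip\noindent\textup{(i)} For $D\in\{\TV,\KL,\chi^2\}$,
\begin{equation}\label{eq:main}
\E\Reg(\pi_K)\lesssim\frac{\gamma}{1-\gamma}\,\cE_D(N).
\end{equation}

\noindent\textup{(ii)} For $D=W_1$, we have
$\E\Reg(\pi_K)\lesssim\gamma(1-\gamma)^{-2-s}\phi(N)$, which gives
\eqref{eq:main} when $\gamma\le1/2$. There is $c>0$ such that, if
$\gamma\ge1/2$ and $\phi(N)\le c(1-\gamma)^4$, then the last iterate of
Section~\ref{sec:recenter} satisfies \eqref{eq:main}.
\end{theorem}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $p_-<1<p_+$ and $\Sigma>1$, and let $\mu_{\rm off}$ be uniform. For
$D=W_1$, assume $\rho\le\sqrt\dx/2$. For all $N\ge1$, $\gamma$, $\rho$, and
$\nu$, every learning rule $\widehat\pi$ satisfies
\[
\sup_{(r,p)}\E\Reg(\widehat\pi)\gtrsim\frac{\gamma}{1-\gamma}\,\cE_D(N),
\]
where the supremum is over Assumption~\ref{ass:reg} and the rule knows $r$.

Suppose instead that the $N$ transitions are collected interactively: at
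each step the learner continues from the last state or restarts from a
uniform state, and then chooses any action. The bound then holds with the
additional factor $(\log(e+N))^{-s}$.
\end{theorem}

For a fixed radius and discount factor, the two theorems reduce to explicit
powers of $N$.

\begin{corollary}[Rates in the sample size]\label{cor:rate}
Fix $\gamma$ and $\rho$ as in Theorem~\ref{thm:lower}. As $N\to\infty$, the
offline minimax value of $\E\Reg$ has exact order
\[
(\log N/N)^{\beta/(2\beta+d)}
\]
for $W_1$, TV, and $\chi^2$, and also for KL when $\beta(\dx-2)\le d$. For
KL with $\beta(\dx-2)>d$, it has the polynomially larger order
\[
\frac1{\log N}\Bigl(\frac{\log N}N\Bigr)^{\frac{\beta(1+\alpha)}{\alpha(2\beta+d)+\beta\dx}}
\quad\text{if }\alpha>0,\qquad\qquad
\frac{N^{-1/\dx}}{\log N}\quad\text{if }\alpha=0.
\]
\end{corollary}

\begin{remark}
Every exponent in Corollary~\ref{cor:rate} is at least $1/(d+2)$, even for
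$\beta=1$ and $\alpha=0$. For a numerical comparison, take $\dx=3$, $\da=1$,
and $\alpha=1$ in the model of \citet{Huang}, so that $\beta=10$. Counted in
total transitions and up to lower-order factors, their Corollary~4.6 gives
$N^{-2/135}$ for $W_1$, TV, and $\chi^2$, and $(\log N)^{-2/7}$ for KL. The
optimal powers are $N^{-5/12}$ and $N^{-10/27}$.
\end{remark}

\begin{remark}\label{rem:class}
The densities used for Theorem~\ref{thm:lower} are jointly
$\alpha$-H\"older when $\beta\ge\alpha$. They equal one for
$y\notin[a_0,1-a_0]^\dx$, for any prescribed $a_0\in(0,1/2)$ on which the
constants may then depend. The rates therefore remain optimal under the
joint smoothness and boundary conditions of \citet{Huang}. The least
favorable reward for KL may depend on $N$: it is constant except for one
narrow well.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For smooth transition densities bounded above and below, the minimax loss of
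robust return is of order $\gamma\,\cE_D(N)/(1-\gamma)$. This holds at all
parameter values for the three divergences. For Wasserstein balls, we have
not determined the rate beyond half the diameter, or the horizon dependence
at small sample sizes. Our guarantees are statistical: the critic uses the
class constants and grids that grow exponentially with the dimension.
Whether a diffusion model with a neural critic can attain the same rates
remains open.

\appendix
\section*{Appendix}
Appendix~\ref{app:span} treats dynamic programming and contraction, and
Appendix~\ref{app:critic} the critic. Appendices~\ref{app:upper}
and~\ref{app:lower} prove the upper and lower bounds on the return. We use
the inequalities of Bernstein, Fano, and Pinsker, and the
Bretagnolle--Huber inequality
$\TV(q,q')\le1-\frac12e^{-\KL(q\Vert q')}$; for the last three see
\citet[Chapter~2]{Tsybakov}.

\section{Proof of Lemma~\ref{lem:span}}\label{app:span}
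Lemma~\ref{lem:dp} records the Bellman properties. We then describe the
worst-case laws and show in Lemma~\ref{lem:overlap} that they overlap.

\begin{lemma}\label{lem:dp}
Let Assumption~\ref{ass:reg} hold. For every $D$ and bounded Borel $v$, the
map $z\mapsto\sigma_z(v)$ has oscillation at most $(1-\theta)\osc(v)$ and
Lipschitz constant at most $(d\Sigma/p_-)\osc(v)$. The fixed points $V^\pi$
and $V^\star$ exist, $Q^\star$ and $V^\star$ are $L$-Lipschitz, and
$\Reg(\pi)=\nu(V^\star-V^\pi)$.
\end{lemma}
\begin{proof}
Suppose $P'\ge(1-\epsilon)P$ with $0<\epsilon\le1$, and write
$P'=(1-\epsilon)P+\epsilon P''$. Each $D$ is jointly convex. So if $q$ is
feasible for $P$, then $(1-\epsilon)q+\epsilon P''$ is feasible for $P'$.
Hence $\sigma_{P'}(v)\le\sigma_P(v)+\epsilon\osc(v)$. For $P_z$ and $P_{z'}$
we may take either $\epsilon=1-\theta$ or
$\epsilon=\min\{1,d\Sigma\|z-z'\|_\infty/p_-\}$. This proves the first claim.

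Thus $\mathcal T^\pi$ and $\mathcal T$ are monotone $\gamma$-contractions on
the bounded Borel functions. From
$\osc(V^\star)\le\bar r+(1-\theta)\osc(V^\star)$ we obtain
$\osc(V^\star)\le\bar r/\theta$, and then the Lipschitz bound $L$.

Every admissible kernel gives $\pi$ a value of at least $V^\pi$. For the
converse, partition $\Z$ into finitely many small cubes. Choose a nearly
minimizing law for $V^\pi$ at each center, and extend it over the cube by
the mixture above. This gives admissible Borel kernels with
$\sup_z[q_zV^\pi-\sigma_z(V^\pi)]$ arbitrarily small, so
$J_D(\pi)=\nu V^\pi$. Finally $V^\pi\le V^\star$, with equality for a Borel
maximizer of the continuous function $Q^\star$.
\end{proof}

\paragraph{Worst-case laws.}
Fix a continuous $v$ with $\min v=0=v(y_*)$. For each $P\in\mathcal P_\pm$
we select a minimizer $q_P$.

For TV, take $q_P=\rho\delta_{y_*}+wP$, where
$w=\one\{v<t\}+u\one\{v=t\}$, with $t$ and $u\in[0,1]$ chosen so that
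$Pw=\kappa$. It is feasible and attains \eqref{eq:dual}.

For KL and $\chi^2$, call $P$ \emph{degenerate} if $P(v=0)\ge\kappa$. In
that case take $q_P=P(\cdot\mid v=0)$, so that $\sigma_P(v)=0$. Otherwise
take $q_P=wP$ with
\[
w=\frac{e^{-v/\eta}}{Pe^{-v/\eta}}\quad(\KL),\qquad
w=\frac{(t-v)_+}{P(t-v)_+}\quad(\chi^2),
\]
where $\eta>0$ or $t>0$ is chosen to make the divergence equal to $\rho$.
Such a parameter exists, since the divergence is continuous in it, tends to
zero at infinity, and exceeds $\rho$ near zero. Substitution shows that
$q_Pv$ equals the dual objective at this parameter. Hence both the law and
the parameter are optimal, $\sigma_P(v)>0$, and
\begin{equation}\label{eq:w}
\log w=\rho-\frac{v-\sigma_P(v)}\eta\quad(\KL),\qquad
w=\frac{(t-v)_+}{\kappa\,(t-\sigma_P(v))}\quad(\chi^2).
\end{equation}

\begin{lemma}\label{lem:overlap}
For the three divergences, $\TV(q_P,q_{P'})\le1-c_0$ for all
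$P,P'\in\mathcal P_\pm$.
\end{lemma}
\begin{proof}
Write $q=q_P$ and $\sigma=\sigma_P(v)$, and use primes for $P'$. For TV, the
functions $w$ and $w'$ are pointwise ordered. The common mass of $q$ and
$q'$ is therefore at least $\rho+\theta\kappa\ge\theta$. For the other two
divergences, if both laws are degenerate, then $q$ and $q'$ both dominate
$\theta$ times the uniform law on $\{v=0\}$. Assume from now on that this is
not the case.

For KL, order the laws so that $\sigma\le\sigma'$. Then $P'$ is
nondegenerate, and \eqref{eq:w} gives
\[
\KL(q\Vert q')=\KL(q\Vert P)+q\log\frac{dP}{dP'}-\rho
+\frac{\sigma-\sigma'}{\eta'}\le\log\frac1\theta .
\]
The Bretagnolle--Huber inequality gives common mass at least $\theta/2$.

For $\chi^2$, put $t=0$ and $w=dq/dP$ for a degenerate law, and order the
laws so that $t\le t'$. The dual objective of $P'$ at $t$ gives
$\sigma'\ge t-\theta^{-1/2}(t-\sigma)$. On $\{w>0\}$ we have
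$t-v=\kappa(t-\sigma)w$, also in the degenerate case. On that set,
\[
w'\ge\frac{(t'-t)+\kappa(t-\sigma)w}{\kappa(t'-t)+\kappa\theta^{-1/2}(t-\sigma)}
\ge\theta^{1/2}\min\{w,1/\kappa\}.
\]
Now $\min\{w,1/\kappa\}\ge w-\kappa w^2/4$ and $Pw^2\le1/\kappa$. So the
common mass is at least
$\theta^{3/2}P\min\{w,1/\kappa\}\ge\frac34\theta^{3/2}\ge c_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Let $g=v-v'$. The function $u\mapsto\sigma_z(v'+ug)$ is concave and
Lipschitz. Where it is differentiable, its derivative is $qg$ for any
minimizer $q$ at $v'+ug$. By Lemma~\ref{lem:overlap}, the derivatives for
two points $z,z'$ differ by at most $(1-c_0)\osc(g)$ for almost every $u$.
Integrate over $[0,1]$.
\end{proof}

\section{Proof of Lemma~\ref{lem:critic}}\label{app:critic}
Lemma~\ref{lem:reg} bounds the regression error at one volume.
Lemma~\ref{lem:stab} converts relative errors on sublevel sets into an error
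in the robust mean.

\begin{lemma}\label{lem:reg}
Let $T=Nm$. Let $\mathcal F$ contain at most $(2+T)^{C'}$ functions with
$|f|\le1$ and $|\{f\ne0\}|\le m$. Then
\[
\max_{f\in\mathcal F}\sup_z|\widehat P_zf-P_zf|\le\xi\,m\,\phi(T),
\qquad \E(\xi-C)_+\le\frac C{1+T},
\]
where $C$ may also depend on $C'$.
\end{lemma}
\begin{proof}
The error never exceeds $2p_+m$, so we may assume that $T$ exceeds a large
constant. Then $h^\beta\asymp\phi(T)$ and
$n_0m\asymp Th^d\asymp h^{-2\beta}\log T$. There are at most $CT$ subcubes,
each with expected count at least $2n_0$. By Chernoff's bound, all of them
contain $n_0$ observations except with probability
$CTe^{-n_0/4}\le T^{-2}$. Condition on such a design.

Rescale one cube to the unit cube, and let $\varphi$ be the vector of
monomials of degree less than $\beta$. By Markov's inequality for
polynomials, any $g$ in their span is
$2d\lceil\beta\rceil^2\|g\|_\infty$-Lipschitz. Hence
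$|g|\ge\|g\|_\infty/2$ on a whole subcube. Summing over the retained points
of the cube, we get
$n_0^{-1}\sum_i\varphi(Z_i)\varphi(Z_i)^\top\succeq cI$.

Integrating the Taylor expansion of $p(y\mid\cdot)$ against $f$ shows that
$P_zf$ is within $Cmh^\beta$ of such a polynomial on the cube. The error of
the fit is therefore at most
\[
Cmh^\beta+C\Bigl\|n_0^{-1}\sum_i\varphi(Z_i)\bigl(f(Y_i)-P_{Z_i}f\bigr)\Bigr\|_\infty .
\]
The $M_0^dn_0$ summands are independent, centered, and bounded, with
variances at most $Cm$. Apply Bernstein's inequality and a union bound over
cubes, coordinates, and $\mathcal F$. Except with probability $T^{-2}$, the
last norm is always at most
\[
C\sqrt{m\log T/n_0}+C\log T/n_0\lesssim mh^\beta .
\]
Clipping does not increase the error. On the two exceptional events we may
take $\xi=2p_+/\phi(T)\lesssim\sqrt T$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $v$ be $L$-Lipschitz. Let $P,P'\in\mathcal P_\pm$ satisfy
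\[
|P(A_u)-P'(A_u)|\le\Xi\,\Lambda(u)\,\omega_N(\Lambda(u))\qquad\text{for all }u.
\]
Then $|\sigma_P(v)-\sigma_{P'}(v)|\lesssim\Xi\,\cE_D(N)$ for
$D\in\{\TV,\KL,\chi^2\}$.
\end{lemma}
\begin{proof}
Rescale so that $v$ is $1$-Lipschitz and $\min v=0$; then $v\le1$. By
symmetry, assume $I=\sigma_P(v)-\sigma_{P'}(v)>0$. In particular $P$ is
nondegenerate for KL and $\chi^2$. Write $\omega=\omega_N$, $F(u)=P(A_u)$,
and $\Delta(u)=|F(u)-P'(A_u)|$. We have $F\asymp\Lambda$, and $A_u$ contains
all points of $\X$ within distance $u$ of $y_*$. Hence
\[
F(u)\ge p_-u^\dx\ \ (0\le u\le1),\qquad
\Delta\lesssim\Xi\,F\omega(F),\qquad
\Delta(u)\le\Xi\,\omega(1)\one\{u<1\}.
\]

\emph{Total variation.} By \eqref{eq:dual},
$I\le\int_0^\infty\Delta\,\one\{F<\kappa\}\,du$. The set
$\{u\ge0:F(u)<\kappa\}$ has length at most $(\kappa/p_-)^{1/\dx}$, and on it
$\Delta\lesssim\Xi\kappa\omega(\kappa)$.

\emph{Pearson.} Let $t$ be optimal for $P$. Put
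$\Psi=P(t-v)_+^2=2\int_0^t(t-u)F(u)\,du$, and define $\Psi'$ with the same
$t$. Using $t$ in the dual for $P'$ gives
$I\le|\Psi'-\Psi|/\sqrt{\kappa\Psi}$. Since $\sigma_P(v)\ge0$,
\[
(t/2)^2F(t/2)\le\Psi\le\kappa t^2 .
\]
If $t>2$, then $\kappa\ge1/4$, $\sqrt\Psi\ge t/2$, and
$|\Psi'-\Psi|\le2t\,\Xi\omega(1)$, which suffices. If $t\le2$, then
$t\lesssim\kappa^{1/\dx}$. The monotonicity properties of $\omega$ give
$F\omega(F)\le\omega(\kappa)(F+\sqrt{\kappa F})$. By Cauchy--Schwarz,
\[
|\Psi'-\Psi|\lesssim\Xi\omega(\kappa)\bigl(\Psi+t\sqrt{\kappa\Psi}\bigr)
\le2\,\Xi\omega(\kappa)\,t\sqrt{\kappa\Psi}.
\]
Thus $I\lesssim\Xi\kappa^{1/\dx}\omega(\kappa)$.

\emph{Kullback--Leibler.} Let $\eta$ be optimal for $P$. Put
$M=Pe^{-v/\eta}=\eta^{-1}\int_0^\infty e^{-u/\eta}F(u)\,du$, and define $M'$
with the same $\eta$. Then
\[
I\le\eta\log\frac{M'}M\le\frac1M\int_0^\infty e^{-u/\eta}\Delta(u)\,du,
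\qquad e^{-1}F(\eta)\le M\le\kappa ,
\]
where the last inequality is $\sigma_P(v)\ge0$. If $\eta>1$, then
$\kappa\ge M\ge1/e$ and $I\le e\,\Xi\omega(1)$, which suffices.

Let $\eta\le1$ and $m_0=p_-\eta^\dx/e$, so that
$m_0\le\min\{\kappa,F(\eta)\}$. Put $U=F(v)$. Since $F\omega(F)$ is
nondecreasing, a shift by $\eta$ gives
\begin{align*}
\int_0^\infty e^{-u/\eta}F\omega(F)\,du
&\le e\int_\eta^\infty e^{-u/\eta}F\omega(F)\,du\\
&\le e\int_0^\infty e^{-u/\eta}F\,\omega(F\vee m_0)\,du
\le e\eta\,P\bigl[e^{-v/\eta}\omega(U\vee m_0)\bigr].
\end{align*}
The last step writes the factor $F(u)$ as $P\one\{v\le u\}$, applies
Fubini's theorem, and uses $F(u)\ge U$ for $u\ge v$. Therefore
\[
I\lesssim\Xi\,q_P\bigl[\eta\,\omega(U\vee m_0)\bigr].
\]
On $\{U>\kappa\}$ the integrand is at most $C\kappa^{1/\dx}\omega(\kappa)$.
Let $G$ be the integrand multiplied by $\one\{U\le\kappa\}$, and let
$\Theta$ be the supremum in \eqref{eq:rates}. Since
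$\eta\lesssim(U\vee m_0)^{1/\dx}$,
\[
G\le C_1\Theta\log(e/U),\qquad G\le\eta\,\omega(1)\,U^{-1/2}.
\]
Moreover $P(U\le m)\le m$ for all $m$, so $PU^{-3/4}\le4$. Take
$a=4C_1\Theta$. The Gibbs variational inequality and $e^x-1\le xe^x$ yield
\[
q_PG\le a\rho+a\log Pe^{G/a}\le a\rho+P[Ge^{G/a}]
\le a\rho+e^{1/4}\eta\,\omega(1)\,PU^{-3/4}.
\]
The right side is at most a constant times
$\rho\Theta+\kappa^{1/\dx}\omega(\kappa)=\cE_{\KL}(N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:critic}]
For $W_1$, we have $\osc(v^\eta)\le L$, and $v^\eta=v$ for $\eta\ge L$.
Rounding $\eta\le L$ down to $\mathcal I_N$ lowers the dual objective by at
most $\sqrt\dx L/(N+1)\lesssim\phi(N)$. Apply Lemma~\ref{lem:reg} with $m=1$.

For the divergences, we claim that there is a random variable $\Xi$ with
$\E\Xi\lesssim1$ and
\begin{equation}\label{eq:band}
|\widehat F_z(u)-P_z(A_u)|\le\Xi\,\Lambda(u)\,\omega_N(\Lambda(u))
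\qquad\text{for all }z,u.
\end{equation}
This is immediate for $N=0$, so let $N\ge1$. At the dyadic volume $m$ there
are at most $Nm+1$ groups. The sets are nested, so probabilities within a
group differ by at most $p_+/N\lesssim m\phi(Nm)$. The variables $\xi_m$ of
Lemma~\ref{lem:reg} satisfy
\[
\E\max_m\xi_m\le C+\sum_{m=2^{-j}\ge1/N}\frac C{Nm}\lesssim1 .
\]
For the sets estimated by zero, the error is at most $p_+\Lambda(u)$, and
$\phi(N\Lambda(u))\ge\phi(1)$. This proves \eqref{eq:band} wherever
$\phi(N\Lambda(u))\le\varepsilon_N$.

The remaining case occurs only for $\alpha>0$. Then
$Nb^\dx\gtrsim N^{\alpha/(\alpha+s\dx)}$, so the family $(f_j)$ meets the
size condition of Lemma~\ref{lem:reg}. Projection onto piecewise polynomials
is bounded in the supremum norm, so its bias is at most $Cb^\alpha$. Thus
\[
\sup_z\|\widehat p_z-p(\cdot\mid z)\|_\infty
\lesssim b^\alpha+\xi\phi(Nb^\dx)
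\le b^\alpha+\xi b^{-s\dx}\phi(N)\lesssim(1+\xi)\varepsilon_N .
\]
Integration over $A_u$ completes the proof of \eqref{eq:band}.

Since $P_z$ is a candidate in \eqref{eq:mindist}, the pair
$(\widetilde P_z,P_z)$ satisfies the hypothesis of Lemma~\ref{lem:stab} with
$2\Xi+1$. Take expectations.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We verify \eqref{eq:greedy}, propagate the critic errors, and then analyze
the recentered pass.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The actor.} We argue as in \citet[Lemma~D.5]{Huang}. By the Gibbs
variational formula, the mean of $\widehat Q_k(x,\cdot)$ under the tilted
law is at least $\lambda\log\int e^{\widehat Q_k/\lambda}d\pi_{k-1}$. The
ball of radius $\lambda$ around a maximizer has $\pi_{k-1}$-mass at least
$\lambda^{\da+1}$. So this mean is within
$L\lambda+(\da+1)\lambda\log(1/\lambda)$ of the maximum. Exploration costs
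at most $L\lambda$, which proves \eqref{eq:greedy}. Because
$\max_a\widehat Q_k$ is $L$-Lipschitz, it follows that
$\max_a\widehat Q_k-\delta\le v_k\le\max_a\widehat Q_k$.

\emph{Propagation.} A monotone map that commutes with constants does not
increase the oscillation of a difference. Put
$E_k=\osc(\widehat Q_k-Q^\star)$ and $E_0=L$. Then
$\osc(v_k-V^\star)\le E_k+\delta$ for $k\ge0$. Batch $k$ is independent of
$v_{k-1}$, so Lemmas~\ref{lem:critic} and~\ref{lem:span} give
\[
\E E_k\le\Gamma\,\E E_{k-1}+C\gamma\,\cE_D(N_k)+C\delta .
\]
For $W_1$, the factor $\Gamma=\gamma$ comes from discounting alone. By
\eqref{eq:batch} and $1-\Gamma^{1-s}\ge(1-\Gamma)/2$,
\begin{equation}\label{eq:EK}
\E E_K\lesssim\Gamma^K+\frac\delta{1-\Gamma}
+\frac{\gamma\,\cE_D(N)}{(1-\Gamma)^s}\sum_{j\ge0}\Gamma^{(1-s)j}
\lesssim\frac{\gamma\,\cE_D(N)}{(1-\Gamma)^{1+s}} .
\end{equation}
By \eqref{eq:greedy}, $\mathcal T^{\pi_K}V^\star\ge V^\star-E_K-\delta$.
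Iterating gives $\Reg(\pi_K)\le(E_K+\delta)/(1-\gamma)$. This proves (i) and
the first bound in (ii).

\emph{Recentering.} Write $\phi=\phi(N)$. By \eqref{eq:EK},
$\E\osc(\bar v-V^\star)\lesssim H^{3/2}\phi$. Let $\widetilde\sigma_z(v)$ be
\eqref{eq:recenter} with $P_z$ in place of $\widehat P_z$ and with $G_z$
unchanged. It is monotone in $v$ and commutes with constants. For all
$L$-Lipschitz $v$ at once,
\[
|\widetilde\sigma_z(v)-\sigma_z(v)|\le\Upsilon
:=\sup_{z,\,\eta\in\mathcal I_N}|G_z(\eta)-P_z\bar v^\eta|+\sqrt\dx L/N ,
\]
and $\E\Upsilon\lesssim\phi$ by Lemma~\ref{lem:reg}.

The map $v\mapsto\max_a\mathsf L[r+\gamma\widetilde\sigma(v)]$ is a
$\gamma$-contraction on the $L$-Lipschitz functions. Let $\widetilde V$ be
its fixed point and
$\widetilde Q=\mathsf L[r+\gamma\widetilde\sigma(\widetilde V)]$. The map
moves $V^\star$ by at most $\Upsilon+2\delta$. Also,
$r+\gamma\sigma(\widetilde V)$ is $C$-Lipschitz by Lemma~\ref{lem:dp}. Hence
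\begin{equation}\label{eq:tilde}
\|\widetilde V-V^\star\|_\infty\le H(\Upsilon+2\delta),\qquad
\widetilde Q\le r+\gamma\sigma(\widetilde V)+\Upsilon+C\delta .
\end{equation}

For the second pass, put $\widetilde E_k=\osc(\widehat Q_k-\widetilde Q)$
and $\widetilde E_0=\osc(\bar v-\widetilde V)$, so that
$\E\widetilde E_0\lesssim H^{3/2}\phi$. The condition $\phi\le cH^{-4}$
implies $N\gtrsim c^{-2}H^8$. Since $K'\lesssim H^2$, we get
$N'\gtrsim N^{3/4}$ for small $c$, and
$\phi(N')\lesssim H\phi\le cH^{-3}$. In particular, Lemma~\ref{lem:reg}
applies to the grid $\mathcal I_N$ on each batch. Using
$\osc(v^\eta-\bar v^\eta)\le\osc(v-\bar v)$, we obtain for small $c$
\begin{align*}
\E\widetilde E_k
&\le\gamma\,\E\widetilde E_{k-1}
+C\phi(N')\,\E(\widetilde E_{k-1}+\widetilde E_0)+C\delta\\
&\le\Bigl(1-\frac1{2H}\Bigr)\E\widetilde E_{k-1}+H^{-3}\,\E\widetilde E_0+C\delta .
\end{align*}
Therefore
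$\E\widetilde E_{K'}\le(H^{-3/2}+2H^{-2})\E\widetilde E_0+CH\delta\lesssim\phi$.
By \eqref{eq:greedy} and \eqref{eq:tilde}, the last policy $\pi$ satisfies
$\mathcal T^\pi\widetilde V\ge\widetilde V-\widetilde E_{K'}-\Upsilon-C\delta$.
Iterating and using \eqref{eq:tilde} again gives
$\Reg(\pi)\lesssim H(\widetilde E_{K'}+\Upsilon+\delta)$. Take expectations
and recall that $\gamma\ge1/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:rate}}\label{app:lower}
Lemma~\ref{lem:sens} finds a reward whose robust mean is sensitive to a
local change of the nominal law. We then hide that change behind unknown
actions, using the usual bump construction of nonparametric testing
\citep{Tsybakov}. The bumps are arranged so that $V^\star$ equals the reward
plus a constant.

Fix $a_0\in(0,1/2)$ and put $b_0=(1/2-a_0)/3$. Let
$\zeta:\mathbb R^\dx\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]^\dx$,
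and compactly supported in $(-1,1)^\dx$. Let $y_0$ be the center of $\X$ and
$\mathbf e_1$ the first coordinate vector. For $0<b\le b_0$, define
\[
\psi(y)=\zeta\Bigl(\frac{y-y_0}b-2\mathbf e_1\Bigr)-\zeta\Bigl(\frac{y-y_0}b\Bigr),
\qquad P^\tau(dy)=(1+\tau\psi(y))\,dy .
\]
Put $R(y)=2\|y-y_0\|_\infty$, so that $P^0(R\le u)=u^\dx$ on $[0,1]$. The
function $\psi$ has integral zero. It equals $-1$ on $\{R\le b\}$, is
nonpositive on $\{R\le2b\}$, and is nonnegative elsewhere. Hence
\begin{equation}\label{eq:dom}
P^0(R\le u)-P^\tau(R\le u)\ge\tau u^\dx\one\{u\le b\},\qquad u\ge0 .
\end{equation}

\begin{lemma}\label{lem:sens}
Let $D$ and $\rho$ be as in Theorem~\ref{thm:lower}. There are $m\in(0,1]$
and a $C$-Lipschitz $v$ with $\min v=0$ such that the following holds. For
all $b\in[b_0m^{1/\dx},b_0]$ and $0\le\tau\le\min\{1/2,1-p_-,p_+-1\}$,
\[
I:=\sigma_{P^\tau}(v)-\sigma_{P^0}(v)\gtrsim\tau\,\cE_D(N)/\omega_N(m).
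\]
Moreover, there are minimizers $q_\tau$ for $\sigma_{P^\tau}(v)$ with
$\TV(q_\tau,q_0)\le1-c_0$.
\end{lemma}
\begin{proof}
For the divergences, the last claim is Lemma~\ref{lem:overlap}.

\emph{Wasserstein.} Take $m=1$ and $v(y)=\|y\|_2$. Then $b=b_0$, and
$\int v\psi$ is a positive constant. By Jensen's inequality,
$P^\tau v\ge P^0v\ge\sqrt\dx/2\ge\rho$. With $u=\rho/P^\tau v$, the law
$q_\tau=(1-u)P^\tau+u\delta_0$ is feasible. It attains the bound
$\sigma_{P^\tau}(v)\ge P^\tau v-\rho$, so $I=\tau\int v\psi$. Also
$q_\tau\ge q_0/2$, which gives the overlap.

\emph{Total variation.} Take $m=\kappa$ and $v=R$. By \eqref{eq:dual} and
\eqref{eq:dom},
\[
I\ge\tau\int_0^{b_0\kappa^{1/\dx}}u^\dx\,du\gtrsim\tau\kappa^{1+1/\dx}.
\]

\emph{Pearson.} Take $m=\kappa$ and $v=R$, and let $t$ be optimal for $P^0$.
The worst-case density $w$ vanishes outside $\{R<t\}$ and has
$P^0w^2=1/\kappa$. So $t\ge\kappa^{1/\dx}$ by Cauchy--Schwarz. Put
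$\Psi_\tau=P^\tau(t-R)_+^2$. Then $\Psi_0\le\kappa t^2$, and \eqref{eq:dom}
gives $\Psi_0-\Psi_\tau\gtrsim\tau t\kappa^{1+1/\dx}$. Hence
\[
I\ge\frac{\Psi_0-\Psi_\tau}{2\sqrt{\kappa\Psi_0}}\gtrsim\tau\kappa^{1/\dx}.
\]

\emph{Kullback--Leibler.} Take $v=\min(R,t)$, with $t\in(0,1]$ to be chosen.
For $\eta>0$, let $M=P^0e^{-v/\eta}$ and $q=M^{-1}e^{-v/\eta}P^0$. Whenever
$\KL(q\Vert P^0)=\rho$, the parameter $\eta$ is optimal for $P^0$. In that
case \eqref{eq:dom} gives
\begin{equation}\label{eq:klsens}
I\ge\eta\,\frac{M-P^\tau e^{-v/\eta}}M
\ge\frac\tau M\int_0^{\min(b,t)}e^{-u/\eta}u^\dx\,du
\gtrsim\frac\tau M\min(b,t,\eta)^{\dx+1}.
\end{equation}
For $t=1$ and any $\eta$, we have $M\le\dx!\,\eta^\dx$. We also have
$qR\le\dx\eta$, because under $q$ the variable $R$ has a gamma law
conditioned to lie in $[0,1]$. Thus
\begin{equation}\label{eq:kllarge}
\KL(q\Vert P^0)\ge\dx\log(c_1/\eta)\quad\text{for }t=1,
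\qquad c_1=e^{-1}(\dx!)^{-1/\dx}.
\end{equation}

Suppose the first term of $\cE_{\KL}$ is the larger one. Take $m=\kappa$,
$t=1$, and the $\eta$ with divergence $\rho$. Then
$\eta\ge c_1\kappa^{1/\dx}$ and $M\le\kappa$, so \eqref{eq:klsens} gives
$I\gtrsim\tau\kappa^{1/\dx}$.

Otherwise, choose $m\le\kappa$ attaining at least half the supremum in
\eqref{eq:rates}, and put $\eta=c_1m^{1/\dx}$. The divergence is continuous
in $t$ and tends to zero as $t\downarrow0$. By \eqref{eq:kllarge}, it is at
least $\rho$ at $t=1$. Choose $t$ so that it equals $\rho$. The density of
$q$ is at most $1/M$. On $\{R\ge t\}$ it takes its minimum, which is at most
one. Hence $\rho\le q(R<t)\log(1/M)$. Furthermore,
\[
q(R<t)\le\frac{\dx!\,\min(t,\eta)^\dx}M,\qquad
\log\frac1M\le\min\Bigl\{\frac t\eta,\ \log\frac e{\eta^\dx}\Bigr\}
\lesssim\frac{\min(t,\eta)}\eta\log\frac em .
\]
Consequently $\min(t,\eta)^{\dx+1}/M\gtrsim\rho\eta/\log(e/m)$. Since
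$b\ge b_0\eta$, \eqref{eq:klsens} gives
$I\gtrsim\tau\rho\,m^{1/\dx}/\log(e/m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The models.} Take $m$ and $v$ from Lemma~\ref{lem:sens}, and write
$\omega=\omega_N(m)$. Multiply $v$ by a small constant so that $r(x,a)=v(x)$
is an admissible reward. Set
\[
b=b_0\max\{m^{1/\dx},\omega^{1/\alpha}\},\qquad
h=c_2\,\omega^{1/\beta},\qquad \bar\tau=c_3h^\beta ,
\]
where $\omega^{1/\alpha}$ is omitted if $\alpha=0$. The small constant $c_3$
is fixed first, and $c_2\le1$ afterwards. By the definition of $\omega_N$,
\begin{align*}
Nm\,\omega^{1/s}&\le\log(1+Nm)\lesssim\log(e/\omega),\\
N\omega^{\dx/\alpha+1/s}&\le\log(1+N)\lesssim\log(e/\omega)\qquad(\alpha>0).
\end{align*}
Hence
\begin{equation}\label{eq:info}
N\bar\tau^2h^db^\dx\lesssim c_2^{2\beta+d}\min\{\log(e/\omega),\log(1+N)\}.
\end{equation}

Choose disjoint cubes $B_{\iota,j}\subset\A$ of side $h$, indexed by
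$\iota\in\{0,1\}^\dx$ and $1\le j\le J$, with $J\asymp h^{-\da}$. Let
$\varphi_{\iota,j}$ be a rescaled smooth bump with range $[0,1]$, supported
in the interior of $B_{\iota,j}$. Let $i$ range over
$\{0,\dots,\lceil1/h\rceil\}^\dx$. For labels $\vartheta_i\in\{1,\dots,J\}$,
put
\[
g_\vartheta(x,a)=\sum_i\zeta(x/h-i)\,\varphi_{i\bmod2,\,\vartheta_i}(a),
\qquad p_\vartheta(y\mid z)=1+\bar\tau g_\vartheta(z)\psi(y).
\]
The summands have disjoint supports: indices of equal parity are separated
in $x$, and the others in $a$. Every $x$ has $\zeta(x/h-i)=1$ for some $i$.
So $g_\vartheta(x,\cdot)$ has range exactly $[0,1]$ for every $x$.

The perturbation has $\beta$-H\"older norm
$\lesssim\bar\tau h^{-\beta}$ in $z$ and $\alpha$-H\"older norm
$\lesssim\bar\tau b^{-\alpha}$ in $y$. Both are $\lesssim c_3$, so
Assumption~\ref{ass:reg} holds for small $c_3$. If $\beta\ge\alpha$, its
joint $\alpha$-H\"older norm is
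$\lesssim\bar\tau\min(h,b)^{-\alpha}\lesssim c_3$, as asserted in
Remark~\ref{rem:class}.

\emph{Reduction to testing.} Let $S(\tau)=\sigma_{P^\tau}(v)$ and
$S^\star=\max_{[0,\bar\tau]}S$. Substitution in the Bellman equation shows
that
\[
V^\star=v+\frac{\gamma S^\star}{1-\gamma},\qquad
V^\star(x)-Q^\star(x,a)\ge\gamma\Delta\one\{g_\vartheta(x,a)=0\},
\]
where $\Delta=S(\bar\tau)-S(0)\gtrsim c_2^\beta\,\cE_D(N)$ by
Lemma~\ref{lem:sens}. For a policy $\pi$, put
\[
f(x)=\pi(\{a:g_\vartheta(x,a)>0\}\mid x),\qquad W=V^\star-V^\pi,\qquad
\underline W=\inf_{0\le\tau\le\bar\tau}q_\tau W .
\]
Since $q_\tau$ is a minimizer for $V^\star$, we have
$\sigma_{P^\tau}(V^\pi)\le q_\tau V^\pi\le\sigma_{P^\tau}(V^\star)-\underline W$.
The Bellman equation for $\pi$ then gives
\[
W\ge\gamma\Delta(1-f)+\gamma\underline W .
\]
By the overlap, $q_\tau(1-f)\ge c_0-q_0f$. Integrating against $q_\tau$
yields $(1-\gamma)\underline W\ge\gamma\Delta(c_0-q_0f)$. Therefore
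\[
\Reg(\pi)\ge\gamma\Delta\Bigl[1-\nu f+\frac\gamma{1-\gamma}(c_0-q_0f)\Bigr].
\]
Draw $\vartheta$ uniformly and take $\pi=\widehat\pi$. The laws $\nu$ and
$q_0$ do not depend on $\vartheta$. It thus suffices to show that
$\E f(x)\le c_0/2$ for each $x$, since then
$\E\Reg(\widehat\pi)\ge c_0\gamma\Delta/[2(1-\gamma)]$.

\emph{Offline data.} Fix $x$ and draw $A\sim\widehat\pi(\cdot\mid x)$. The
event $g_\vartheta(x,A)>0$ requires $A\in B_{i\bmod2,\vartheta_i}$ for one
of the at most $2^\dx$ indices with $\zeta(x/h-i)>0$. Fix such an $i$ and
condition on the other labels. Let $\mathbb P_j$ be the law of the data when
$\vartheta_i=j$, and $\mathbb P_0$ the law with the $i$th summand deleted.
Bounding KL by $\chi^2$ gives
$\KL(\mathbb P_j\Vert\mathbb P_0)\lesssim N\bar\tau^2h^db^\dx$. By Fano's
inequality and \eqref{eq:info},
\[
\Pr(A\in B_{i\bmod2,\vartheta_i})
\le\frac{Cc_2^{2\beta+d}\log(e/\omega)+\log2}{\log J}
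\lesssim c_2^{2\beta+d}+\frac1{\log(1/c_2)} .
\]
A small enough $c_2$ makes this probability at most $2^{-\dx}c_0/2$.

\emph{Interactive data.} In the definition of $h$ only, replace $\omega$ by
$\omega(\log(e+N))^{-s}$. This multiplies the lower bound on $\Delta$ by
$(\log(e+N))^{-s}$, and it turns \eqref{eq:info} into
$N\bar\tau^2h^db^\dx\lesssim c_2^{2\beta+d}$. The state at any step is
either the preceding successor or a new uniform draw. So it lies in a given
set $E$ with probability at most $(1+p_+)|E|$. The action cubes are
disjoint, and the chain rule gives
\[
\frac1J\sum_{j=1}^J\KL(\mathbb P_0\Vert\mathbb P_j)
\lesssim\frac{Nh^\dx\bar\tau^2b^\dx}J\lesssim c_2^{2\beta+d}.
\]
By Pinsker's inequality,
$\Pr(A\in B_{i\bmod2,\vartheta_i})\le1/J+Cc_2^{\beta+d/2}$. A small $c_2$
again suffices.
\end{proof}

It remains to evaluate the rate functions at a fixed radius.

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
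For fixed $\kappa$ we have $\omega_N(\kappa)\asymp\phi(N)$. So only the
supremum $\Theta$ in \eqref{eq:rates} needs attention. The condition
$\beta(\dx-2)\le d$ is equivalent to $s\dx\le1$. Under it,
$m^{1/\dx}\omega_N(m)\le m^{1/\dx-s}\phi(N)\le\phi(N)$.

Let $s\dx>1$. If $\alpha>0$, then
\[
m^{1/\dx}\omega_N(m)\le\min\{m^{1/\dx}\varepsilon_N,\ m^{1/\dx-s}\phi(N)\}.
\]
The two branches meet at $m_*=\phi(N)^{\dx/(\alpha+s\dx)}$, with value
$\phi(N)^{(1+\alpha)/(\alpha+s\dx)}$. The bound is attained there up to a
constant, because $\log(Nm_*)\asymp\log N$. If $\alpha=0$, then
$m^{1/\dx}\omega_N(m)=N^{-1/\dx}(Nm)^{1/\dx}\phi(Nm)$, and we put
$m_*=1/N$.

In both cases, $m^{1/\dx}\omega_N(m)$ is at most $Ce^{-c|\log(m/m_*)|}$
times its value at $m_*$. Also,
$\log(e/m_*)\le(1+|\log(m/m_*)|)\log(e/m)$, and $m_*\le\kappa$ for large
$N$. Hence $\Theta\asymp m_*^{1/\dx}\omega_N(m_*)/\log N$. This is the
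stated rate, and it exceeds $\phi(N)$ by a power of $N$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Cheng et~al.(2026)]{Cheng}
H.~Cheng, L.~Kang, J.~Z. Yang, and C.~Zhong.
Least squares for robust value function learning. arXiv:2612.39376, 2026.

\bibitem[Duchi and Namkoong(2021)]{Duchi}
J.~C. Duchi and H.~Namkoong.
Learning models with uniform performance via distributionally robust
optimization. \emph{Annals of Statistics}, 49:1378--1406, 2021.

\bibitem[Hau{\ss}mann et~al.(2026)]{Haussmann}
M.~Hau{\ss}mann, M.~M. \c{C}elikok, and M.~Kandemir.
Fitted Q-iteration with continuous actions and adaptive data: smoothed
coverage and minimax rates. arXiv:2605.05791, 2026.

\bibitem[Huang et~al.(2026)]{Huang}
K.~Huang, L.~Kang, H.~Shu, and J.~Ying.
Robust actor--critic learning under transport and divergence uncertainty.
arXiv:2611.22759, 2026.

\bibitem[Iyengar(2005)]{Iyengar}
G.~N. Iyengar. Robust dynamic programming.
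\emph{Mathematics of Operations Research}, 30:257--280, 2005.

\bibitem[Nilim and El~Ghaoui(2005)]{Nilim}
A.~Nilim and L.~El~Ghaoui.
Robust control of Markov decision processes with uncertain transition
matrices. \emph{Operations Research}, 53:780--798, 2005.

\bibitem[Puterman(1994)]{Puterman}
M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.

\bibitem[Ramesh et~al.(2023)]{Ramesh}
S.~S. Ramesh, P.~G. Sessa, Y.~Hu, A.~Krause, and I.~Bogunovic.
Distributionally robust model-based reinforcement learning with large state
spaces. arXiv:2309.02236, 2023.

\bibitem[Shi et~al.(2023)]{Shi}
L.~Shi, G.~Li, Y.~Wei, Y.~Chen, M.~Geist, and Y.~Chi.
The curious price of distributional robustness in reinforcement learning
with a generative model. In \emph{NeurIPS}, 2023.

\bibitem[Sidford et~al.(2018)]{Sidford}
A.~Sidford, M.~Wang, X.~Wu, and Y.~Ye.
Variance reduced value iteration and faster algorithms for solving Markov
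decision processes. In \emph{SODA}, 2018.

\bibitem[Stone(1982)]{Stone}
C.~J. Stone. Optimal global rates of convergence for nonparametric
regression. \emph{Annals of Statistics}, 10:1040--1053, 1982.

\bibitem[Tsybakov(2009)]{Tsybakov}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem[Wainwright(2019)]{Wainwright}
M.~J. Wainwright. Variance-reduced Q-learning is minimax optimal.
arXiv:1906.04697, 2019.

\bibitem[Wang et~al.(2024)]{WangSC}
S.~Wang, J.~Meng, N.~Si, J.~Blanchet, and Z.~Zhou.
Learning optimal distributionally robust stochastic control in continuous
state spaces. arXiv:2406.11281, 2024.

\bibitem[Wang et~al.(2026)]{WangKL}
Y.~Wang, Z.~Deng, N.~D. Bastian, and S.~Zou.
Improved sample complexity of robust reinforcement learning with KL
uncertainty sets. arXiv:2611.33592, 2026.

\bibitem[Xu et~al.(2025)]{Xu}
Y.~Xu, S.~Ganesh, and V.~Aggarwal.
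Efficient Q-learning and actor-critic methods for robust average-reward
reinforcement learning. arXiv:2506.07040, 2025.

\bibitem[Yatracos(1985)]{Yatracos}
Y.~G. Yatracos. Rates of convergence of minimum distance estimators and
Kolmogorov's entropy. \emph{Annals of Statistics}, 13:768--774, 1985.
\end{thebibliography}
\end{document}
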